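# Sharp Local Regret of the Online Quasi-Newton Method without a Bounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online quasi-Newton method of Ma, Zeilinger and Muehlebach learns a controller from model-based gradients, using a preconditioner that depends on the same sample as the gradient. Its known convergence bound pays for this dependence with a term of order $\lambda\ln T/T$, where $\lambda$ bounds the sampled pseudo-Hessians. We show that, under the original assumptions, this term can be deleted at the cost of an absolute constant. We also prove the rate $T^{-1/2}$ with no upper bound on the pseudo-Hessians and no dependence on the dimension. When the modeling error $\kappa$ is measured in the metric of the preconditioner, we determine the worst-case rate for every $\lambda\in[1,\infty]$ and all large $T$, up to absolute constants. For $\lambda=o(T)$ we obtain the exact asymptotic constant. For $\lambda\ge T$ the dependence on the modeling error changes from $(1-\kappa)^{-1}$ to $(1-\kappa)^{-5/4}$. The upper bounds rest on an upper Moreau envelope in a varying metric.

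## 1 Introduction

A robot that keeps learning after deployment obtains one rollout at a time and has only a rough model of its dynamics. Rollouts are expensive, so it is natural to extract both a gradient and a curvature estimate from each one. The two estimates are then dependent, and the preconditioned step need not be a descent direction, even on average. This article determines what that dependence costs.

### 1.1 Motivation

Existing analyses control the dependence through either the size of the curvature estimates or the number of parameters. Both can be large compared with the number of rollouts. The curvature estimates grow like the inverse of the damping, so they are largest when the method is closest to Newton's method. As for the number of parameters, the beam experiment of Ma et al. (2024) trains roughly 8000 weights with 1000 rollouts. We seek a guarantee that needs neither quantity.

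### 1.2 Online Learning

Let $F(\omega)=\mathbb E_\zeta[f(\omega;\zeta)]\ge0$ be a non-convex expected loss on $\mathbb R^{n_\omega}$, with $F(\omega_1)\le\Delta$. From the sample $\zeta_t$, the method of Ma et al. (2024) computes an approximate gradient $\mathcal F_t=\mathcal F(\omega_t;\zeta_t)$ and a pseudo-Hessian $\Lambda_t=\Lambda(\omega_t;\zeta_t)$. It then sets

$$A_t=\frac1t\sum_{k=1}^t\Lambda_k,\qquad \omega_{t+1}=\omega_t-\eta A_t^{-1}\mathcal F_t. \tag{1}$$

With $|x|_M^2=x^{\mathrm T}Mx$, performance is measured by the average local regret

$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\,|\nabla F(\omega_t)|^2_{A_t^{-1}}.$$

Write $\mathbb E_t$ for expectation given $\zeta_1,\dots,\zeta_{t-1}$. Their main theorem has four hypotheses:

- **(M1)** Every $f(\cdot;\zeta)$ is $L$-smooth.
- **(M2)** $\mathbb E_\zeta|\nabla f(\omega;\zeta)|^2\le H^2$ and $\mathbb E_\zeta|\mathcal F(\omega;\zeta)|^2\le H^2$ for all $\omega$.
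- **(M3)** $I\preceq\Lambda_t\preceq\lambda I$ for a finite $\lambda$.
- **(M4)** $|\mathbb E_t\mathcal F_t-\nabla F(\omega_t)|^2\le\kappa^2|\nabla F(\omega_t)|^2/\lambda$ for some $\kappa\in[0,1)$.

Define

$$\eta_\star=\sqrt{\frac{2\Delta}{LH^2T}},\qquad R_\star=\frac1{1-\kappa}\sqrt{\frac{2LH^2\Delta}{T}}=\frac{L\eta_\star H^2}{1-\kappa}.$$

Their conclusion, for $\eta=\eta_\star$, is

$$\mathcal R_T\le R_\star+\frac{\lambda H^2(\ln T+2)}{(1-\kappa)T}. \tag{2}$$

This has order $T^{-1/2}$ only when $\lambda=O(\sqrt T/\ln T)$. For $\lambda\ge T/\ln T$ it is weaker than the trivial bound $H^2$.

### 1.3 Related Work

Without preconditioning, the rate $T^{-1/2}$ is due to Ghadimi and Lan (2013). Ajalloeian and Stich (2020) and Demidovich et al. (2023) treat biased gradients. For smooth objectives and bounded-variance noise, this order is optimal for stochastic gradient descent (Drori and Shamir, 2020) and for general algorithms (Arjevani et al., 2023).

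One can avoid the dependence by building the preconditioner from earlier samples only (Wang et al., 2017; Li and Orabona, 2019). Other works correct the update (Nayak et al., 2026) or normalize it (Fang et al., 2026). For unmodified diagonal methods, Zhou et al. (2024) obtain bounds with a term of order $n_\omega/T$. Surendran et al. (2024) allow both bias and matrix preconditioning, but their general theorem assumes that the preconditioned step is aligned with the gradient in expectation, up to an additive error.

The Moreau envelope was used as a potential by Davis and Drusvyatskiy (2019). Closest to our technique, Alacaoglu et al. (2020) use it in a varying metric. Their envelope is a minimum, so it increases when the preconditioner shrinks, and their bounds depend on the dimension. We use the corresponding maximum, the sup-convolution of Lasry and Lions (1986), which decreases instead.

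**Table 1.** Non-convex guarantees for preconditioned stochastic methods.

| Reference | Uses current sample | Modeling error | Price of preconditioning |
|---|---|---|---|
| Wang et al. (2017) | no | no | two-sided spectral bounds |
| Alacaoglu et al. (2020) | yes, diagonal | no | factors polynomial in $n_\omega$ |
| Zhou et al. (2024) | yes, diagonal | no | additive $n_\omega/T$ |
| Ma et al. (2024) | yes | yes | additive $\lambda\ln T/T$ |
| **This work**, under (M1)–(M4) | yes | yes | absolute constant |
| **This work**, no Hessian bound | yes | yes | factor of order $(1-\kappa)^{-1/4}$, sharp |

### 1.4 Contribution

We keep the algorithm and the performance measure of Ma et al. and prove the following.

- Under (M1)–(M4) and with the original step size, $\mathcal R_T\le30R_\star$ for all $\lambda$ and $T$.
- With no upper bound on $\Lambda_t$, and a weaker condition than (M4), a suitable step size gives $\mathcal R_T\le9(1-\kappa)^{-1/4}R_\star$.
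- The second-moment bound can be replaced by a variance bound $\sigma^2$. The rate becomes $O(1/T+\sigma/\sqrt T)$.
- Our general bound is attained, up to an absolute constant, for every $\lambda\in[1,\infty]$ and all large $T$. For $\lambda=o(T)$ the worst case is exactly $(1+o(1))R_\star$.

The lower bounds concern iteration (1) with a constant step size, not arbitrary algorithms.

### 1.5 Structure

Section 2 states the assumptions and results. Section 3 explains the potential, and Section 4 relates the worst-case instances to control systems. Section 5 concludes. The longer proofs are in Appendices A–C.

## 2 Problem Setting: Stochastic Online Learning

A system $y=G(s_0,u;\zeta)$ is driven by a policy $u=\pi(\omega,y;\zeta)$ and incurs the loss $f(\omega;\zeta)=l(y;\zeta)$. The learner has a model $\mathcal G$ of $\partial G/\partial u$, which may depend on $u$ and $\zeta$.

**Algorithm 1** (Ma et al., 2024). For $t=1,\dots,T$:

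1. Draw $\zeta_t\sim p_\zeta$ independently, run the system with $\omega_t$, and measure $y_t$.
2. Along this rollout, compute $\mathcal L_t=(I-\mathcal G\,\partial_y\pi)^\dagger\mathcal G\,\partial_\omega\pi$ and
$$\mathcal F_t=\mathcal L_t^{\mathrm T}\nabla_yl,\qquad \Lambda_t=I+\tfrac1\epsilon\mathcal L_t^{\mathrm T}\nabla_y^2l\,\mathcal L_t+\tfrac\alpha\epsilon\nabla_\omega\pi\nabla_\omega\pi^{\mathrm T}.$$
3. Update by (1).

We abbreviate

$$g_t=\nabla F(\omega_t),\qquad b_t=\mathbb E_t\mathcal F_t,\qquad P_t=A_t^{-1},\qquad Q_t=\Big(I+\frac1t\sum_{k<t}(\Lambda_k-I)\Big)^{-1}.$$

Thus $Q_t$ is the preconditioner before the curvature of the current sample is added. It does not depend on $\zeta_t$. The constants $L,H,\Delta$ are positive.

**Assumption 2.1 (Smoothness).** $F$ is nonnegative and $L$-smooth, and $F(\omega_1)\le\Delta$.

**Assumption 2.2 (Second Moment).** $\mathbb E|\mathcal F_t|^2\le H^2$ for all $t$.

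**Assumption 2.3 (Pseudo-Hessian).** $I\preceq\Lambda_t\preceq\lambda I$ for some $\lambda\in[1,\infty]$. The value $\lambda=\infty$ means that no upper bound is imposed.

**Assumption 2.4 (Modeling Error).** For some $\kappa\in[0,1)$ and all $t$, $|b_t-g_t|_{Q_t}\le\kappa|g_t|_{Q_t}$.

These assumptions follow from (M1)–(M4). For the last one, note that (M3) gives $I/\lambda\preceq Q_t\preceq I$. The idea of measuring the modeling error in the metric of the preconditioner is due to Ma et al. For convex $l$ and $\alpha\ge0$, Assumption 2.3 holds automatically with $\lambda=\infty$.

Define

$$\nu=\sqrt{1-\kappa^2},\qquad N=\min\{\lambda,T\},\qquad J=2+\ln\frac TN,\qquad \rho=\frac{NJ}{T}\Big(2J+\frac1\nu\Big).$$

The function $x(2-\ln x)^2$ increases from $0$ to $4$ on $(0,1]$. Consequently,

$$\rho\le8+\frac{NJ}{T\nu},\qquad \frac{NJ}{T}\le2\sqrt{\frac NT}\le2, \tag{3}$$

and $\rho\to0$ when $\lambda/T\to0$ with $\kappa$ fixed.

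**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. For all $T\ge1$, $\eta>0$ and $s\in(0,1)$,*

$$\mathcal R_T\le\frac1{(1-\kappa)(1-s)}\left[\frac{\Delta}{\eta T}+\frac{L\eta H^2}{2}\Big(1+\frac\rho s\Big)\right]. \tag{4}$$

The proof is in Appendix A. The parameter $s$ belongs to the analysis only. Two step sizes are of particular interest.

**Corollary 2.1.** *Under Assumptions 2.1–2.4, the step size $\eta_\star$ gives*

$$\mathcal R_T\le\Big(\sqrt{1+\rho/2}+\sqrt{\rho/2}\Big)^2R_\star, \tag{5}$$

*and the step size $\eta_\star/\sqrt{1+3\rho}$ gives*

$$\mathcal R_T\le\tfrac32\sqrt{1+3\rho}\;R_\star\le9(1-\kappa)^{-1/4}R_\star. \tag{6}$$

*Proof.* For $\eta=\eta_\star$, the right side of (4) equals $R_\star\big(\frac{1+\rho/2}{1-s}+\frac{\rho/2}{s}\big)$. Minimizing over $s$ gives (5). For (6), take $s=1/3$. Then use $1+3\rho\le31/\nu$, which follows from (3), and $\nu\ge\sqrt{1-\kappa}$. ∎

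A Euclidean guarantee needs only integrable pseudo-Hessians. If $\mathbb E\|\Lambda_t\|\le\bar\lambda$ for all $t$, the Cauchy–Schwarz inequality gives $\frac1T\sum_t\mathbb E|g_t|\le\sqrt{\bar\lambda\mathcal R_T}$.

Under the original hypotheses, the factor $(1-\kappa)^{-1/4}$ disappears as well.

**Corollary 2.2.** *Let $F\ge0$, $F(\omega_1)\le\Delta$ and (M1)–(M4) hold, and let $\eta=\eta_\star$. Then $\mathcal R_T\le30R_\star$ for all $\lambda$ and $T$.*

The next result allows unbounded gradients, as arise with quadratic tracking losses.

**Corollary 2.3.** *Let Assumptions 2.1, 2.3 and 2.4 hold with $\lambda=\infty$, and let $\mathbb E|\mathcal F_t-b_t|^2\le\sigma^2$ for all $t$. For $0<\eta\le\nu/(25L)$,*

$$\mathcal R_T\le\frac{81}{1-\kappa}\left[\frac\Delta{\eta T}+\frac{7L\eta\sigma^2}{\nu}\right].$$

*The best such step size gives $\mathcal R_T=O\Big(\frac{L\Delta}{(1-\kappa)^{3/2}T}+\frac{\sigma\sqrt{L\Delta}}{(1-\kappa)^{5/4}\sqrt T}\Big)$.*

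Both corollaries are proved in Appendix B. To state the converse of Theorem 2.1, let

$$\mathcal W_T=\inf_{\eta>0}\ \sup\ \mathcal R_T.$$

The supremum runs over all instances of Algorithm 1, in any dimension, that satisfy Assumptions 2.1–2.4 with the given $L,H,\Delta,\kappa,\lambda$.

**Theorem 2.2.** *There are an absolute constant $c>0$ and a threshold $T_0(L,H,\Delta,\kappa)$ such that, for all $T\ge T_0$ and all $\lambda\in[1,\infty]$,*

$$c\sqrt{1+\rho}\;R_\star\le\mathcal W_T\le3\sqrt{1+\rho}\;R_\star.$$

*In particular, $\mathcal W_T$ has order $(1-\kappa)^{-5/4}\sqrt{LH^2\Delta/T}$ when $\lambda\ge T\ge T_0$. If $T\to\infty$ with $\lambda=o(T)$ and the other parameters fixed, then $\mathcal W_T/R_\star\to1$.*

The proof is in Appendix C. For $\lambda=1$ its instances satisfy (M1)–(M4), so the constant 30 in Corollary 2.2 cannot be lowered below 1.

The extra factor in Theorem 2.2 is caused by reusing the sample. If $P_t$ is replaced by $Q_t$ in the update, the usual descent lemma gives $\mathcal R_T\le R_\star$.

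## 3 Interpretation of the Potential as a Trust-Region Approach

Write $D_t=Q_t-P_t\succeq0$ and split the update as

$$\omega_{t+1}=(\omega_t-\eta Q_t\mathcal F_t)+\eta D_t\mathcal F_t. \tag{7}$$

The first part is an ordinary preconditioned step. The second part may point uphill. However, it can do so only in directions in which the preconditioner has just shrunk.

To use this, define for $M\succeq0$ with $L\|M\|<1$

$$\Phi_M(x)=\max_v\Big\{F(x+M^{1/2}v)-\tfrac12|v|^2\Big\}. \tag{8}$$

This is the worst loss in a soft trust region of shape $M$. A related quantity serves as a training objective in Foret et al. (2021), while here it appears only in the proof. For small $\tau>0$, Lemma A.1 gives, along every sample path,

$$\Phi_{\tau P_t}(\omega_{t+1})\le\Phi_{\tau Q_t}(\omega_t-\eta Q_t\mathcal F_t)+\frac{\eta^2}{2\tau}|\mathcal F_t|^2_{D_t}.$$

The shrinking of the trust region thus pays for the uphill move, up to a term of order $\eta^2$. No trace or condition number is needed.

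For $\lambda=\infty$, the proof uses only that $Q_t$ is determined before $\zeta_t$ is drawn, and that

$$0\preceq P_t\preceq Q_t\preceq I,\qquad (1-1/t)\,Q_t\preceq P_{t-1}, \tag{9}$$

where $P_0=I$. Theorem 2.1 therefore also covers every nonincreasing sequence of preconditioners, with $Q_t=P_{t-1}$, however they depend on the current sample.

## 4 Connection to Cyber-Physical Systems

Our worst-case instances are specified by a loss $F$ and two maps $\mathcal F(\omega;\zeta)$ and $\Lambda(\omega;\zeta)\succeq I$. Every such triple comes from a feedforward system with a convex output loss. Take $u=\omega$, $\alpha=0$, $\epsilon=1$, and

$$G(s_0,u;\zeta)=\begin{pmatrix}F(u)\\0\end{pmatrix},\qquad l(y',y'')=y'+\tfrac12|y''|^2,\qquad \mathcal G=\begin{pmatrix}\mathcal F^{\mathrm T}\\(\Lambda-I)^{1/2}\end{pmatrix}.$$

Then $f=F$ and $\mathcal L_t=\mathcal G$, so Algorithm 1 computes exactly the prescribed $\mathcal F$ and $\Lambda$.

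The instance behind the exponent $5/4$ combines two effects. First, the curvature estimate is correlated with the gradient noise in a way that cancels the descent exactly. This can continue only for a limited time in any one direction, since it shrinks the preconditioner there. Second, the modeling error moves the parameters sideways, into regions where the gradient points in a new direction. The loss then stays constant for the whole run.

## 5 Conclusions

The online quasi-Newton method attains the rate $T^{-1/2}$ without any bound on its curvature estimates or its dimension. Under the original assumptions, reusing a rollout for both gradient and curvature costs at most an absolute constant. Under the weaker assumptions of Section 2, the cost vanishes asymptotically when $\lambda=o(T)$ and has order $(1-\kappa)^{-1/4}$ when $\lambda\ge T$. The exact constant in the latter regime remains open.

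## Appendix A: Proof of Theorem 2.1

We first collect properties of the envelope. The maximand in (8) is strongly concave. Its maximizer is $v=M^{1/2}\hat g$, where $\hat g$ is the unique solution of $\hat g=\nabla F(x+M\hat g)$. Also $\Phi_M\ge F\ge0$ and $\Phi_0=F$.

**Lemma A.1.** *Let $M\succeq0$ and $L\|M\|\le\vartheta<1$.*

1. *For all $h$, $\ \Phi_M(x+h)\le\Phi_M(x)+\hat g^{\mathrm T}h+\frac{L}{2(1-\vartheta)}|h|^2$.*
2. *If $D\succeq0$ and $L\|M+D\|<1$, then $\Phi_M(x+Dp)\le\Phi_{M+D}(x)+\frac12|p|_D^2$ for all $p$. In particular, $\Phi_M$ is monotone in $M$.*
3. *For $r\in[0,1]$, $\ \Phi_M(x)\le\big(1+\frac{(1-r)\vartheta}{1-\vartheta}\big)\Phi_{rM}(x)$.*
4. *For $r\in(0,1]$, $\ \Phi_M(x)\le\Phi_{rM}(x)+\frac{1-r}{2r}|\hat g|_M^2$.*

*Proof.* We use the following consequence of the Cauchy–Schwarz inequality:

$$(X+\sqrt\beta\,Y)^2\le\frac{X^2}{1-\beta}+Y^2,\qquad 0\le\beta<1. \tag{10}$$

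(1) Write an arbitrary competitor in (8) as $v+w$, and apply smoothness at $x+M^{1/2}v$. The terms linear in $w$ cancel, so

$$F(x+h+M^{1/2}(v+w))-\tfrac12|v+w|^2\le\Phi_M(x)+\hat g^{\mathrm T}h+\tfrac L2|h+M^{1/2}w|^2-\tfrac12|w|^2.$$

By (10), $L|h+M^{1/2}w|^2\le L|h|^2/(1-\vartheta)+|w|^2$.

(2) The block matrix $B=[M^{1/2},D^{1/2}]$ satisfies $BB^{\mathrm T}=M+D$. Its polar decomposition is $B=(M+D)^{1/2}U$ with $\|U\|\le1$. Hence for every $w$ there is a $w'$ with

$$M^{1/2}w+Dp=(M+D)^{1/2}w',\qquad |w'|^2\le|w|^2+|p|_D^2.$$

Insert this in (8) and maximize over $w$.

(3) Put $L'=L/(1-r\vartheta)$. Part 1, applied to $rM$, gives a quadratic upper bound on $\Phi_{rM}(x+h)$. This quadratic is nonnegative, so its linear coefficient has norm at most $\sqrt{2L'\Phi_{rM}(x)}$. Therefore

$$\Phi_{rM}(x+h)\le\Big(\sqrt{\Phi_{rM}(x)}+\sqrt{L'/2}\,|h|\Big)^2.$$

Take $h=(1-r)M^{1/2}v$ and $Y^2=(1-r)|v|^2/2$. The competitor $\sqrt r\,v$ shows that $\Phi_{rM}(x+h)\ge\Phi_M(x)+Y^2$. Moreover, $L'|h|^2/2\le\beta Y^2$ with $\beta=(1-r)\vartheta/(1-r\vartheta)<1$. Now (10) gives $\Phi_M(x)\le\Phi_{rM}(x)/(1-\beta)$, which is the claim.

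(4) Use the competitor $v/\sqrt r$ in $\Phi_{rM}(x)$. ∎

We turn to the iterates. The relations (9) hold because $\Lambda_k\succeq I$ and $Q_t^{-1}=(1-1/t)P_{t-1}^{-1}+I/t$. For finite $\lambda$ we also have $A_t\preceq(1+(\lambda-1)/t)Q_t^{-1}$, so $D_t\preceq\frac{\lambda-1}{t+\lambda-1}Q_t$. In all cases, for $t\le T$,

$$D_t\preceq\delta_tQ_t,\qquad \delta_t=\min\{1,N/t\}. \tag{11}$$

Fix $q>0$ and numbers $a_t\in(0,1]$ such that $a_t/\sqrt t$ is nonincreasing. Set

$$\tau_t=\frac{q\,a_t}{(1+q)L},\qquad \Psi_1=F(\omega_1),\qquad \Psi_{t+1}=\Phi_{\tau_tP_t}(\omega_{t+1}),\qquad \bar\Psi_t=\Phi_{\tau_tQ_t}(\omega_t).$$

Let $\hat g_t$ solve $\hat g_t=\nabla F(\omega_t+\tau_tQ_t\hat g_t)$. Like $\bar\Psi_t$, it is determined before $\zeta_t$ is drawn. The iterates have finite second moments by induction, so the expectations below are finite.

**Proposition A.1.** *Let $c_t=\frac{(1+q)L\eta^2}{2}\big(1+\frac{\delta_t}{qa_t}\big)$. Then*

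$$\mathbb E_t\Psi_{t+1}\le\bar\Psi_t-\eta\,\hat g_t^{\mathrm T}Q_tb_t+c_t\,\mathbb E_t|\mathcal F_t|^2_{Q_t}, \tag{12}$$

$$\bar\Psi_t\le\Big(1+\frac{3qa_t}{2t}\Big)\Psi_t, \tag{13}$$

$$\bar\Psi_t\le\Psi_t+\frac{\tau_t}{t}|\hat g_t|^2_{Q_t}\qquad(t\ge6), \tag{14}$$

$$|\hat g_t-g_t|_{Q_t}\le q\,|g_t|_{Q_t}. \tag{15}$$

*Proof.* Apply Lemma A.1(2) to (7), with $M=\tau_tP_t$, $D=\tau_tD_t$ and $p=\eta\mathcal F_t/\tau_t$. Then apply Lemma A.1(1) with $\vartheta=q/(1+q)$. This gives

$$\Psi_{t+1}\le\bar\Psi_t-\eta\,\hat g_t^{\mathrm T}Q_t\mathcal F_t+\frac{(1+q)L\eta^2}{2}|Q_t\mathcal F_t|^2+\frac{\eta^2}{2\tau_t}|\mathcal F_t|^2_{D_t}.$$

Since $Q_t^2\preceq Q_t$, inequality (12) follows from (11).

Let $r=(1-1/t)^{3/2}\ge1-3/(2t)$. For $t\ge2$, relation (9) and the condition on $a_t$ give $r\tau_tQ_t\preceq\tau_{t-1}P_{t-1}$. By monotonicity, $\Phi_{r\tau_tQ_t}(\omega_t)\le\Psi_t$. This also holds for $t=1$, where $r=0$. Lemma A.1(3) with $\vartheta=L\tau_t$ now gives (13). Lemma A.1(4) gives (14), because $(1-r)/r\le3/(2t-3)\le2/t$ for $t\ge6$.

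Finally,

$$|\hat g_t-g_t|_{Q_t}\le L\tau_t|Q_t\hat g_t|\le\frac q{1+q}\big(|g_t|_{Q_t}+|\hat g_t-g_t|_{Q_t}\big),$$

which rearranges to (15). ∎

We will sum these inequalities with the following elementary fact. If nonnegative sequences satisfy $x_{t+1}+y_t\le(1+\varepsilon_t)x_t+z_t$, then

$$\sum_ty_t\le e^{\sum_t\varepsilon_t}\Big(x_1+\sum_tz_t\Big). \tag{16}$$

To see this, divide by $\prod_{k\le t}(1+\varepsilon_k)$ and telescope.

*Proof of Theorem 2.1.* Assumption 2.4 implies

$$g_t^{\mathrm T}Q_tb_t\ge(1-\kappa)|g_t|^2_{Q_t},\qquad 2g_t^{\mathrm T}Q_tb_t\ge|b_t|^2_{Q_t}+\nu^2|g_t|^2_{Q_t}\ge2\nu|b_t|_{Q_t}|g_t|_{Q_t}. \tag{17}$$

Together with (15), this yields

$$\hat g_t^{\mathrm T}Q_tb_t\ge(1-q/\nu)\,g_t^{\mathrm T}Q_tb_t. \tag{18}$$

Choose $a_t=\min\{1,\sqrt{t/N}\}$ and $q=s/(2J+1/\nu)$. Comparison with an integral over $(0,T]$ gives $\sum_ta_t/t\le J$. Since $\delta_t/a_t=Na_t/t$, we also have

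$$\sum_t\frac{\delta_t}{qa_t}\le\frac{NJ}{q}=\frac{T\rho}{s}.$$

Combine (12), (13), (17) and (18), take expectations, and apply (16). The result is

$$(1-q/\nu)(1-\kappa)\,\eta\sum_{t=1}^T\mathbb E|g_t|^2_{Q_t}\le(1+q)e^{3qJ/2}\left[\Delta+\frac{L\eta^2H^2T}{2}\Big(1+\frac\rho s\Big)\right].$$

Because $J\ge2$ and $2qJ<1$, we have $(1+q)e^{3qJ/2}\le e^{2qJ}\le(1-2qJ)^{-1}$. Furthermore, $(1-q/\nu)(1-2qJ)\ge1-s$ and $P_t\preceq Q_t$. Dividing by $\eta T$ proves (4). ∎

## Appendix B: Proofs of Corollaries 2.2 and 2.3

*Proof of Corollary 2.2.* Hypothesis (M2) gives $|g_t|\le H$. If $L\eta\ge(1-\kappa)/30$, then $\mathcal R_T\le H^2\le30R_\star$.

If $\lambda\le\nu^2T$, then (3) gives $\rho\le10$, and (5) gives $\mathcal R_T\le22R_\star$.

In the remaining case, $L\eta T/\lambda\le1/30$, because $\nu^2\ge1-\kappa$. Take $q=1/5$ and $a_t=\sqrt{t/T}$. In any inner product,

$$2\langle\hat g,b\rangle=|\hat g+b-g|^2+|g|^2-|\hat g-g|^2-|b-g|^2.$$

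Since $F$ is nonnegative and smooth, $|g_t|^2\le2LF(\omega_t)\le2L\Psi_t$. Hence (15) and (M4) give

$$\hat g_t^{\mathrm T}Q_tb_t\ge\frac{12}{25}|g_t|^2_{Q_t}-\frac L\lambda\Psi_t.$$

We have $\sum_t3qa_t/(2t)\le3/5$. Using $\delta_t\le1$ and $\sum_t1/a_t\le2T$, we also have $\sum_tc_t\le\frac{33}{5}L\eta^2T$. Therefore (12), (13) and (16) yield

$$\mathcal R_T\le\frac{25}{12}\,e^{3/5+1/30}\Big(\frac12+\frac{33}5\Big)L\eta H^2\le28L\eta H^2\le30R_\star.\qquad∎$$

*Proof of Corollary 2.3.* Take $q=\nu/4$, $a=25L\eta/\nu\le1$ and $a_t=\max\{a,\sqrt{t/T}\}$. Then

$$c_t\le\frac{25L\eta^2}{8\nu a_t}\le\frac\eta8,\qquad \sum_tc_t\le\frac{7L\eta^2T}{\nu}.$$

Put $Y_t=\mathbb E[g_t^{\mathrm T}Q_tb_t]$. By (17), $\mathbb E|\mathcal F_t|^2_{Q_t}\le\sigma^2+2Y_t$. Thus (12) and (18) give

$$\mathbb E\Psi_{t+1}\le\mathbb E\bar\Psi_t-\frac\eta2Y_t+c_t\sigma^2.$$

Suppose that $a_t=a$ and $t\ge32/(1-\kappa)$. Then (14), (15) and (17) give

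$$\bar\Psi_t-\Psi_t\le\frac{25(1+q)\eta}{4t}|g_t|^2_{Q_t}\le\frac\eta4\,g_t^{\mathrm T}Q_tb_t.$$

In all other rounds, use (13). The sum of $3qa_t/(2t)$ over those rounds is at most

$$\frac{3\nu}{8}\Big(3+\ln\frac{32}{1-\kappa}\Big)\le\frac38\Big(3+\ln32+\frac{2\sqrt2}{e}\Big)<3,$$

where we used $\nu\le\min\{1,\sqrt{2(1-\kappa)}\}$. By (16),

$$\frac\eta4\sum_tY_t\le e^3\Big(\Delta+\frac{7L\eta^2\sigma^2T}{\nu}\Big).$$

The claim follows from (17), $P_t\preceq Q_t$ and $4e^3<81$. ∎

## Appendix C: Proof of Theorem 2.2

By Section 4, it suffices to specify $F$, $\mathcal F$ and $\Lambda$. Throughout, $\zeta$ is a uniform random sign. Both constructions satisfy $|\nabla F|\le H$ and $|\mathcal F|\le H$ everywhere.

The first construction uses the familiar obstructions for stochastic gradient descent: small steps move slowly, and large steps accumulate noise (compare Drori and Shamir, 2020).

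**Proposition C.1.** *For every $\eta>0$ and $\varepsilon\in(0,1)$, there is an instance with $\Lambda=I$ that satisfies Assumptions 2.1–2.4 and has*

$$\mathcal R_T=\min\left\{\frac{1-\varepsilon}{1-\kappa}\Big(\frac\Delta{\eta T}+\frac{L\eta H^2}2\Big),\ \varepsilon H^2,\ 2\varepsilon L\Delta\right\}.$$

*Proof.* Put $\mu=1-\kappa$. Write the right side as $\gamma^2=\gamma_1^2+\gamma_2^2$, where $\gamma_1,\gamma_2>0$ and

$$\gamma_1^2\le\frac{(1-\varepsilon)\Delta}{\mu\eta T},\qquad \gamma_2^2\le\frac{(1-\varepsilon)L\eta H^2}{2\mu}.$$

Let $\phi_i(r)=\int_0^r\min\{Lr',\gamma_i\}\,dr'$. For $(x,z)\in\mathbb R\times\mathbb R^2$, define

$$F(x,z)=\phi_1(|x|)+\phi_2(|z|),\qquad \mathcal F=\mu\nabla F+\zeta\sqrt{H^2-\mu^2\gamma^2}\,(0,z^\perp),$$

where $z^\perp$ is a unit vector orthogonal to $z$. The function $F$ is nonnegative and $L$-smooth, $|\mathcal F|\le H$, and the relative modeling error is $\kappa$. Start from $x_1=\gamma_1/L+\mu\eta T\gamma_1$ and $|z_1|=\gamma_2/L$. Then $F(\omega_1)=\mu\eta T\gamma_1^2+\gamma^2/(2L)\le\Delta$.

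The first coordinate decreases by $\mu\eta\gamma_1$ per step, so $x_t\ge\gamma_1/L$ throughout. For $Z\ge R\ge0$ and $k\ge0$ we have $(Z-k)^2\ge R^2-2kR$. Hence $|z_t|\ge\gamma_2/L$ implies

$$|z_{t+1}|^2=(|z_t|-\mu\eta\gamma_2)^2+\eta^2(H^2-\mu^2\gamma^2)\ge\frac{\gamma_2^2}{L^2}-\frac{2\mu\eta\gamma_2^2}{L}+(1-\varepsilon)\eta^2H^2\ge\frac{\gamma_2^2}{L^2}.$$

It follows that $|g_t|^2=\gamma^2$ for all $t\le T$. ∎

The second construction realizes the mechanism described in Section 4.

**Proposition C.2.** *Let $\kappa^2\ge1/2$, and let $w$ be an integer with*

$$\max\Big\{\frac{2T}{N},\frac{60}{L\eta\nu}\Big\}\le w\le\frac N3.$$

*Put $\gamma=H/(8\nu^2\sqrt w)$, and suppose that $4\gamma\le H$ and $15\gamma^2\le L\Delta$. Then some instance satisfies Assumptions 2.1–2.4 and has $\mathcal R_T\ge\gamma^2NJ/(96T)$.*

*Proof.* **Parameters.** Let $\ell=N/3$, $d_t=\ell/(t+\ell)$ and $K=\lceil T/w\rceil$. Since $w\le\ell$,

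$$d_t\le2d_{t'}\qquad\text{whenever }t,t'\ge0\text{ and }|t-t'|\le w. \tag{19}$$

For $0\le j\le K$, set

$$\gamma_j=\gamma\sqrt{d_{jw}},\qquad r_j=\frac{15\gamma_j}{L},\qquad e_j=\frac{\nu\gamma_j}{4}.$$

Define knots by $X_0=0$ and $X_{j+1}=X_j+w\eta e_j$. The lower bound on $w$ gives $X_{j+1}-X_j\ge r_j\ge r_{j+1}$.

Take an orthonormal basis consisting of vectors $u$, $u_i$ and $v_{i,t}$, where $0\le i\le K$ and $1\le t\le T$. Let $x$ and $z_i$ be the coordinates along $u$ and $u_i$. We call the span of $u_i,v_{i,1},\dots,v_{i,T}$ *block $i$*.

**The loss.** Let $\psi(y)=3y^2-2y^3$. On $[X_j,X_{j+1}]$, put

$$\chi_{j+1}(x)=\psi\Big(\frac{x-X_j}{X_{j+1}-X_j}\Big),\qquad \chi_j(x)=1-\chi_{j+1}(x).$$

Put $\chi_0=1$ to the left of $X_0$ and $\chi_K=1$ to the right of $X_K$. All remaining values are zero. Define

$$F(\omega)=\Delta+\sum_{i=0}^K\chi_i(x)\,\gamma_ir_i\sin(z_i/r_i),\qquad \omega_1=0.$$

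Then $F(\omega_1)=\Delta$ and $F\ge\Delta-15\gamma^2/L\ge0$. On $[0,1]$ we have $|\psi'|\le3/2$ and $|\psi''|\le6$. Hence $|\nabla F|\le4\gamma\le H$, and away from the knots

$$|\partial_x^2F|\le\frac{12L}{15},\qquad |\partial_x\partial_{z_i}F|\le\frac{L}{10},\qquad |\partial_{z_i}^2F|\le\frac L{15}.$$

At most two indices $i$ contribute at any point, so the absolute row sums of the Hessian are at most $L$. Since $\nabla F$ is continuous, $F$ is $L$-smooth.

**The model.** For a round $t$ with $jw<t\le(j+1)w$, call blocks $j$ and $j+1$ *active*, and set

$$x_t=X_j+(t-1-jw)\eta e_j,\qquad Z_t=\{\omega:\ x=x_t,\ z_0=\dots=z_K=0\}.$$

The sets $Z_t$ are disjoint. On $Z_t$ we have $\nabla F=\sum_ig_{i,t}u_i$, where $g_{i,t}=\chi_i(x_t)\gamma_i$ vanishes unless $i$ is active. For active $i$, put

$$c_{i,t}=\frac{2\nu^2g_{i,t}}{Hd_t},\qquad p_{i,t}(\zeta)=\zeta v_{i,t}+c_{i,t}u_i,$$

and put $c_{i,t}=0$ otherwise. On $Z_t$, define

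$$\mathcal F=\nu^2\nabla F-e_ju+\frac H2\zeta\,(v_{j,t}+v_{j+1,t}),\qquad \Lambda=I+\ell\sum_{i\in\{j,j+1\}}p_{i,t}p_{i,t}^{\mathrm T}.$$

Outside these sets, let $\mathcal F=\nabla F$ and $\Lambda=I$. On $Z_t$ we have $|\mathcal F|^2\le17\gamma^2/16+H^2/2\le H^2$, so Assumption 2.2 holds.

Block $i$ is active in at most $2w$ rounds, all within distance $w$ of $iw$. In each such round $t$, (19) gives

$$c_{i,t}^2\le\frac{d_{iw}}{16wd_t^2}\le\frac1{4wd_{iw}},\qquad C_{i,t}:=d_t\sum_{k\le t}c_{i,k}^2\le1. \tag{20}$$

Since $iw\le2T$, we have $d_{iw}\ge N/(7T)$. Together with $w\ge2T/N$, this gives $c_{i,t}^2\le1$. The two vectors $p_{i,t}$ of a round are orthogonal, so $\|\Lambda\|\le1+2\ell\le N\le\lambda$, where we used $N\ge3$. Thus Assumption 2.3 holds.

**The trajectory.** We show by induction that $\omega_t\in Z_t$ on every sample path. Suppose that this holds up to round $t$, where $jw<t\le(j+1)w$. Then $A_t$ and $Q_t$ fix $u$ and leave each block invariant. For an active block $i$, let

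$$m_i=u_i-d_t\sum_{k\le t}c_{i,k}\zeta_kv_{i,k}.$$

In every round $k\le t$ in which $i$ is active, $p_{i,k}(\zeta_k)^{\mathrm T}m_i=(1-d_t)c_{i,k}$. Since $(\ell/t)(1-d_t)=d_t$, we obtain

$$A_tm_i=(1+C_{i,t})\,u_i. \tag{21}$$

Consequently,

$$u_i^{\mathrm T}A_t^{-1}\mathcal F_t=\frac{m_i^{\mathrm T}\mathcal F_t}{1+C_{i,t}}=\frac{\nu^2g_{i,t}-d_tc_{i,t}H/2}{1+C_{i,t}}=0.$$

The vector $\mathcal F_t$ has no component in the inactive blocks. So every $z_i$ remains zero, while $x$ increases by $\eta e_j$. This completes the induction.

**The regret.** By (20) and (21), $u_i^{\mathrm T}P_tu_i\ge1/2$ for active $i$. Using $\chi_j^2+\chi_{j+1}^2\ge1/2$ and (19), we get

$$|g_t|^2_{Q_t}\ge|g_t|^2_{P_t}\ge\frac{\gamma_{j+1}^2}{4}\ge\frac{\gamma_j^2}{8}\ge\frac{\gamma^2d_t}{8}. \tag{22}$$

This also verifies Assumption 2.4. Indeed, $b_t-g_t=-\kappa^2g_t-e_ju$, so

$$|b_t-g_t|^2_{Q_t}=\kappa^4|g_t|^2_{Q_t}+\frac{\nu^2\gamma_j^2}{16}\le\Big(\kappa^4+\frac{\nu^2}2\Big)|g_t|^2_{Q_t}\le\kappa^2|g_t|^2_{Q_t}.$$

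Finally, $d_t\ge\frac14\min\{1,N/t\}$, and comparison with an integral gives

$$\sum_{t=1}^Td_t\ge\frac{N-1+N\ln(T/N)}{4}\ge\frac{NJ}{12}.$$

Averaging (22) proves the proposition. ∎

*Proof of Theorem 2.2.* The upper bound follows from (6). By Proposition C.1 and the inequality of arithmetic and geometric means,

$$\mathcal W_T\ge\min\{(1-\varepsilon)R_\star,\ \varepsilon H^2,\ 2\varepsilon L\Delta\}. \tag{23}$$

Since $R_\star\to0$ and $\varepsilon$ is arbitrary, (23) and (5) prove the assertion for $\lambda=o(T)$.

For the general lower bound, put $\rho'=NJ/(T\nu)$. If $\rho'\le3$, then $1+\rho\le12$ by (3), and (23) with $\varepsilon=1/2$ suffices for large $T$.

Suppose that $\rho'>3$. Then (3) gives

$$1+\rho\le4\rho',\qquad \rho'\le2/\nu,\qquad \kappa^2>5/9,\qquad N>2\nu^2T.$$

Let $\eta_0=\eta_\star/\sqrt{\rho'}$. For $\eta\le\eta_0$ and large $T$, Proposition C.1 with $\varepsilon=1/2$ gives an instance with $\mathcal R_T\ge\frac14\sqrt{\rho'}R_\star$.

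For $\eta>\eta_0$, take $w=\lceil60/(L\eta_0\nu)\rceil$. Since $3<\rho'\le2/\nu$, this integer has order $\sqrt T$, with constants that depend only on $L,H,\Delta,\kappa$. Hence, for $T\ge T_0(L,H,\Delta,\kappa)$, all hypotheses of Proposition C.2 hold and $w\le61/(L\eta_0\nu)$. Using $\nu^2\le2(1-\kappa)$, we obtain an instance with

$$\mathcal R_T\ge\frac{H^2\rho'}{6144\,\nu^3w}\ge\frac{L\eta_0H^2\rho'}{6144\cdot61\,\nu^2}\ge\frac{\sqrt{\rho'}\,R_\star}{6144\cdot122}.$$

Every step size is now covered, and $\sqrt{\rho'}\ge\frac12\sqrt{1+\rho}$ completes the proof. ∎
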